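# Fast Variational Sparse Bayesian Learning With Joint Updates: Closed Forms up to Three Basis Functions and Not Beyond

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fast variational sparse Bayesian learning (SBL) rests on a formula for the limit of the repeated updates of one sparsity parameter. In this work, the formula is extended to parameters that are updated jointly. For two or three basis functions with arbitrary correlations, all stationary points are obtained from quadratic and quartic equations, and their stability is determined. Each set of retained basis functions supports at most one stable point. Consequently, the marginal likelihood can be maximized globally over a pair or a triple in closed form. It is shown that three is the exact limit: for four or more basis functions no formula in radicals exists. For groups of any size, the number of complex stationary points is identified with a known invariant of correlation matrices. For large groups, the retained basis functions no longer determine the stable point.**

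***Index Terms*—Automatic relevance determination, marginal likelihood, solvability by radicals, sparse Bayesian learning.**

## I. Introduction

Many sparse estimation problems have the form

$$t=\Phi w+\xi, \tag{1}$$

where $t\in\mathbb R^N$ is observed, the columns of $\Phi=[\phi_1,\dots,\phi_L]$ are known basis functions, and $\xi$ is white Gaussian noise of precision $\tau$. Sparse Bayesian learning (SBL) [1], [2] gives each weight $w_l$ a centered Gaussian prior of precision $\alpha_l$ and estimates these sparsity parameters from the data. A basis function is pruned when its parameter becomes infinite.

Faul and Tipping [3], [4] maximized the marginal likelihood over a single $\alpha_l$ in closed form. Shutin, Buchgraber, Kulkarni, and Poor [5, Theorem 1] showed that repeated variational updates of a single $\alpha_l$ converge to the same value. It equals $(\omega_l^2-\varsigma_l)^{-1}$ if $\omega_l^2>\varsigma_l$ and is infinite otherwise, where $\omega_l$ and $\varsigma_l$ are the mean and variance of $w_l$ at $\alpha_l=0$.

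Later work has treated informative hyperpriors [6], blocks of weights that share one parameter [7], and non-Gaussian models [8]. In all of these, one parameter varies at a time. Schemes that move all parameters at once have descent and stationarity guarantees [9], [10], but their limits are not given explicitly. The one-parameter restriction matters for correlated basis functions, since two of them can each fail the pruning test although together they explain the data well.

In this paper $k$ parameters are updated jointly. For $k\le3$ we compute all stationary points in closed form and determine which of them can attract the iterations (Theorem 1 and Corollary 1). The case $k=1$ is [5, Theorem 1], and we know of no earlier closed form for $k=2$ or $k=3$. We then prove that no formula in radicals exists for any $k\ge4$ (Theorem 2). We also count the stationary points for every $k$ in terms of the dual maximum likelihood degree of Améndola and Zwiernik [11] (Theorem 3), and show that the uniqueness in Theorem 1 fails for large $k$ (Theorem 4).

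The notation is as follows. The vector of ones is $\mathbf 1$, and $\circ$ and $\otimes$ are the entrywise and Kronecker products. The operator $\operatorname{diag}$ turns a vector into a diagonal matrix and a matrix into its diagonal. A symmetric matrix is *hollow* if its diagonal vanishes. A property holds *generically* if it holds outside a proper algebraic subset.

## II. Variational Sparse Bayesian Learning

With noninformative hyperpriors, variational SBL [2] alternates between a Gaussian factor $q(w)$, with mean $\hat w$ and covariance $\hat S$, and gamma factors $q(\alpha_l)$ with means $\hat\alpha_l$:

$$\hat S=(\hat\tau\Phi^T\Phi+\operatorname{diag}\hat\alpha)^{-1},\qquad \hat w=\hat\tau\hat S\Phi^Tt,\qquad \hat\alpha_l^{-1}=\hat w_l^2+\hat S_{ll}. \tag{2}$$

As in [5, Theorem 1], the noise precision estimate $\hat\tau$ is held fixed.

### A. Fast Variational SBL With Joint Updates

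Let $G=\{1,\dots,k\}$ index linearly independent columns $\Phi_G$, and fix $\hat\alpha_i\in(0,\infty]$ for $i\notin G$. Put $\bar C=\hat\tau^{-1}I+\sum_{i\notin G}\hat\alpha_i^{-1}\phi_i\phi_i^T$ and

$$\Sigma=(\varsigma_{il})=(\Phi_G^T\bar C^{-1}\Phi_G)^{-1},\qquad \omega=\Sigma\,\Phi_G^T\bar C^{-1}t. \tag{3}$$

Every positive definite $\Sigma$ and every $\omega$ occur: take $L=k$, $\hat\tau\Phi^T\Phi=\Sigma^{-1}$, and $t=\Phi\omega$.

We use the variances $\gamma_l=1/\hat\alpha_l$, $l\in G$, so that pruning means $\gamma_l=0$. Write $\Gamma=\operatorname{diag}\gamma$ and

$$A=\Sigma+\Gamma,\qquad K=A^{-1},\qquad u=K\omega,\qquad \rho=\omega^TK\omega. \tag{4}$$

The marginal of $q(w)$ on $G$ has covariance $(\Sigma^{-1}+\Gamma^{-1})^{-1}=\Gamma-\Gamma K\Gamma$ and mean $\Gamma u$. Updating $q(w)$ and then all $q(\alpha_l)$, $l\in G$, therefore gives $\gamma^{[m+1]}=F(\gamma^{[m]})$, where

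$$F_l(\gamma)=\gamma_l+\gamma_l^2(u_l^2-K_{ll}). \tag{5}$$

Any finite $\hat\alpha^{[0]}\ge0$ yields a finite positive $\gamma^{[1]}$. Up to a constant, $-2$ times the log marginal likelihood is

$$f(\gamma)=\log\det A+\rho, \tag{6}$$

with derivatives

$$\partial_lf=K_{ll}-u_l^2,\qquad \nabla^2f=2K\circ uu^T-K\circ K. \tag{7}$$

A *stationary point* is a solution $\gamma\ge0$ of $F(\gamma)=\gamma$. Its *support* is $\mathcal A=\{l:\gamma_l\ne0\}$. Let $\mathcal I=G\setminus\mathcal A$. By block inversion, the restrictions of $F$ and $f$ to $\gamma_{\mathcal I}=0$ again have the forms (5) and (6), up to a constant in $f$, with the *reduced data*

$$\Sigma_{\mathcal{AA}}-\Sigma_{\mathcal{AI}}\Sigma_{\mathcal{II}}^{-1}\Sigma_{\mathcal{IA}},\qquad \omega_{\mathcal A}-\Sigma_{\mathcal{AI}}\Sigma_{\mathcal{II}}^{-1}\omega_{\mathcal I}. \tag{8}$$

Thus it suffices to find, for reduced data, the positive solutions of

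$$K_{ll}=u_l^2\quad\text{for all } l. \tag{9}$$

With one index, the only candidate is $\gamma_l=\omega_l^2-\varsigma_{ll}$, and $f''=K_{ll}^2>0$ there. With several indices the equations are coupled. We separate them by introducing one scalar.

*Lemma 1:* Let $k\ge2$ and $\gamma\geq0$. Then (9) holds if and only if there is a $\theta>0$ such that $B=A-\theta\omega\omega^T$ has a hollow inverse $M$ and

$$-\omega^TM\omega=\theta^{-1}+\theta^{-2}. \tag{10}$$

In that case $\theta=1/(\rho-1)$ and $\det B=-\theta\det A<0$.

*Proof:* We have $\det B=(1-\theta\rho)\det A$. If this is nonzero, then

$$M=K+\frac{\theta\,uu^T}{1-\theta\rho},\qquad \omega^TM\omega=\frac{\rho}{1-\theta\rho}.$$

Hence (10) is equivalent to $1-\theta\rho=-\theta$. For this $\theta$ we get $M=K-uu^T$, which is hollow exactly when (9) holds.

It remains to check that (9) forces $\rho>1$. By (9), $\omega\neq0$. The Cauchy–Schwarz inequality gives $u_l^2\le\rho K_{ll}$, with equality only if $\omega$ is parallel to the $l$th coordinate vector. Equality cannot hold for two indices, so $\rho>1$. ■

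*Theorem 1:* Let $\mathcal A=\{1,\dots,j\}$ with $j\in\{2,3\}$, and let $(\varsigma_{il})$ and $\omega$ denote its reduced data. Define $\mu_{il}(\theta)=\theta\omega_i\omega_l-\varsigma_{il}$ and

$$\Psi(\theta)=(4-j)\sum_{i<l}\frac{\theta^2\omega_i\omega_l}{\mu_{il}(\theta)}-\theta-1 \tag{11}$$

wherever all denominators are nonzero.

i) The stationary points with support $\mathcal A$ correspond one to one to the roots $\theta>0$ of $\Psi$ for which the following coordinates are positive:

$$\gamma_l=\mu_{ll}\quad(j=2),\qquad\quad \gamma_l=\mu_{ll}+\frac{\mu_{li}\,\mu_{li'}}{\mu_{ii'}}\quad(j=3,\ \{l,i,i'\}=\mathcal A). \tag{12}$$

After denominators are cleared, $\Psi=0$ has degree at most two for $j=2$ and at most four for $j=3$.

ii) If all $\omega_l\neq0$, put $c_{il}=\varsigma_{il}/(\omega_i\omega_l)$ for $i<l$. Call the largest real root of $\Psi$ *principal* if it exceeds $0$ and every $c_{il}$. If some $\omega_l=0$, no root is principal. At a point (12), the Hessian of $f$ in $\gamma_{\mathcal A}$ is positive semidefinite if and only if $\theta$ is principal. It is positive definite if and only if $\theta$ is principal and simple.

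*Proof:* i) The entries of $B$ are $B_{il}=-\mu_{il}$ for $i\ne l$ and $B_{ll}=\gamma_l-\mu_{ll}$. For $j=2$, the inverse of $B$ is hollow exactly when $B$ is, and then $M_{12}=-1/\mu_{12}$.

For $j=3$, a hollow $M$ has determinant $2M_{12}M_{13}M_{23}$. When this is nonzero,

$$(M^{-1})_{il}=\frac1{2M_{il}},\qquad (M^{-1})_{ll}=-\frac{M_{ii'}}{2M_{li}M_{li'}}.$$

So $B$ has a hollow inverse exactly when all $\mu_{il}$, $i<l$, are nonzero and (12) holds. In that case $M_{il}=-1/(2\mu_{il})$. For both values of $j$, (10) becomes $\Psi(\theta)=0$, and Lemma 1 gives i).

ii) We first show that $\nabla^2f$ has $j-1$ positive eigenvalues and one with the sign of $\Psi'(\theta)$. Near the stationary point, consider

$$\begin{aligned}\mathcal G(\gamma,\theta)&=\log|\det B|-\log\theta+\theta^{-1}+1\\&=\log\det A+\log(\rho-\theta^{-1})+\theta^{-1}+1.\end{aligned}$$

By the second expression, $\mathcal G$ has a nondegenerate maximum in $\theta$ at $\theta^{-1}=\rho-1$, with value $f(\gamma)$. Taking a Schur complement shows that $\nabla^2\mathcal G$ has the inertia of $\nabla^2f$ plus one negative eigenvalue.

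By the first expression, $\nabla_\gamma\mathcal G=\operatorname{diag}M$ and $\nabla_\gamma^2\mathcal G=-M\circ M$. The latter has zero trace and negative determinant, hence one negative and $j-1$ positive eigenvalues. Along the curve $\gamma(\theta)$ defined by (12), $\nabla_\gamma\mathcal G$ vanishes, so

$$\frac{d}{d\theta}\mathcal G(\gamma(\theta),\theta)=-\omega^TM\omega-\theta^{-1}-\theta^{-2}=\frac{\Psi(\theta)}{\theta^2}.$$

At a root, the Schur complement of $\nabla^2_\gamma\mathcal G$ is therefore $\Psi'(\theta)/\theta^2$. Comparing the two inertia counts proves the claim.

It remains to find the sign of $\Psi'$. If all $\omega_l\ne0$, then

$$\Psi'(\theta)=j-1-(4-j)\sum_{i<l}\frac{c_{il}^2}{(\theta-c_{il})^2}.$$

To the right of all $c_{il}$, this function is either a positive constant or strictly increasing with a positive limit. A positive root in that range thus has $\Psi'\ge0$ exactly when it is the largest root.

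For $j=2$, every positive root exceeds $c_{12}$, because $2\theta^2/(\theta-c_{12})=\theta+1$. For $j=3$, the inequality $\det B<0$ gives $\prod_{i<l}(\theta-c_{il})>0$. If $\theta$ does not exceed all $c_{il}$, then two of them satisfy $c_{il}>\theta>0$. Each contributes more than $1$ to the sum, so $\Psi'<0$.

Finally, suppose some $\omega_l=0$. A positive root then requires $j=3$ and exactly one nonzero term in (11). Hence $\Psi=\theta^2/(\theta-c)-\theta-1$ for some $c$. A root requires $c\ne0$, and then $\Psi'=-c^2/(\theta-c)^2<0$. ■

Call a stationary point *principal* if it comes from a principal root or if its support has at most one element. Each support carries at most one principal point.

The next lemma connects stationary points with the iterations. Its arguments are standard: part i) follows [12] and part ii) follows [13].

*Lemma 2:* For any $k$, consider iterations of $F$ from positive initial values.

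i) If there are finitely many stationary points, every orbit converges to one that satisfies

$$u_l^2\le K_{ll}\quad\text{whenever }\gamma_l=0. \tag{13}$$

ii) If the Hessian of $f$ on the support of a stationary point has a negative eigenvalue, the initial values converging to that point form a null set.

iii) If that Hessian is positive definite and (13) is strict, the point attracts all nearby initial values.

*Proof:* i) The map $F$ is the expectation-maximization step for $f$. With $r_l=F_l(\gamma)/\gamma_l$, the usual bound gives

$$f(\gamma)-f(F(\gamma))\ge\sum_l(r_l-1-\log r_l).$$

The sublevel sets of $f$ in $[0,\infty)^k$ are compact. Hence the orbit is bounded, $r_l\to1$, and the steps tend to zero. The limit points form a connected set of stationary points, so there is only one. If (13) failed there, $\gamma_l^{[m]}$ would eventually increase by (5) and could not tend to zero.

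ii) For $\gamma>0$ we have $F_l=\mathbb E_q[w_l^2]$ and $\partial_iF_l=\operatorname{Cov}_q(w_l^2,w_i^2)/(2\gamma_i^2)$. So $F$ is a local diffeomorphism on the open orthant, and preimages of null sets are null.

At a stationary point, the Jacobian is $I-\Gamma^2\nabla^2f$. It is block triangular, with an identity block and the nonsingular Jacobian of the reduced map on its diagonal. By assumption it has an eigenvalue greater than $1$. By the center-stable manifold theorem [14, Theorem III.7], the points whose orbits stay in a small neighborhood lie on a submanifold of positive codimension. Every initial value in question lies in one of its countably many iterated preimages.

iii) The point is a strict local minimizer of $f$ on the orthant and an isolated stationary point. Since $F$ is continuous and does not increase $f$, nearby orbits stay nearby. Their limit points are stationary, as in i). ■

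*Corollary 1:* Let $k\le3$. For all data and every finite $\hat\alpha^{[0]}\ge0$, the joint updates converge to one of the stationary points computed above, and the limit satisfies (13). For almost every $\hat\alpha^{[0]}$, the limit is one of the at most $2^k$ principal points. Conversely, a principal point is attracting if (13) is strict and its root, when it has one, is simple.

*Proof:* The rational function $\Psi/\theta^2$ has a double pole at $0$, so it is not identically zero. Hence there are finitely many stationary points. Apply Lemma 2 and Theorem 1. ■

### B. Analysis of the Pruning Conditions

Consider a pair with $\omega_1\omega_2\neq0$, and let $c=\varsigma_{12}/(\omega_1\omega_2)$. The equation $\Psi=0$ reads $\theta^2+(c-1)\theta+c=0$. A principal point retaining both basis functions exists exactly when $c\le3-2\sqrt2$ and $\theta\omega_l^2>\varsigma_{ll}$ for $l=1,2$, where

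$$\theta=\frac{1-c+\sqrt{c^2-6c+1}}2.$$

That point is

$$\hat\alpha_l^{[\infty]}=(\theta\omega_l^2-\varsigma_{ll})^{-1},\qquad l=1,2. \tag{14}$$

For $c=0$ we get $\theta=1$ and recover the formula of [5]. In general, the $0$ dB threshold on the signal-to-noise ratio $\omega_l^2/\varsigma_{ll}$ is replaced by $1/\theta$. This is below $0$ dB for $c<0$ and rises to $1+\sqrt2$, about $3.83$ dB, at $c=3-2\sqrt2$. For larger $c$, at least one member of the pair is pruned from every initial condition.

### C. Groups of Four or More Basis Functions

The closed forms cannot be extended further. Galois groups have been used in a similar way for other likelihood equations; see, e.g., [15].

*Theorem 2:* For every $k\ge4$ there are rational $\Sigma$ and $\omega$ such that all orbits converge to the unique minimizer $\gamma^*$ of $f$, and $\gamma^*$ is not expressible by radicals over $\mathbb Q$. Moreover, no branch of the solutions of (9), as a function of $(\Sigma,\omega)$, is expressible by radicals over $\mathbb Q(\Sigma,\omega)$.

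*Proof:* For $k=4$, take $\omega=\mathbf 1$ and

$$\Sigma=\frac1{100}\begin{pmatrix}50&3&1&1\\3&50&1&1\\1&1&50&-1\\1&1&-1&50\end{pmatrix}.$$

We first identify the limit. Let $A_{\bar l}$ be $A$ without row and column $l$, and let $\sigma_l$ be column $l$ of $\Sigma$ without entry $l$. Block inversion gives $\partial_lf=K_{ll}^2(\gamma_l-T_l(\gamma))$, where

$$T_l=(1-\sigma_l^TA_{\bar l}^{-1}\mathbf 1)^2+\sigma_l^TA_{\bar l}^{-1}\sigma_l-\tfrac12.$$

We have $\|\sigma_l\|_1\le1/20$, and diagonal dominance gives $\|A_{\bar l}^{-1}\|_\infty\le20/9$ for $\gamma\geq0$. Hence $T_l\ge(8/9)^2-1/2>0$. In the maximum norm, $T$ has Lipschitz constant at most

$$\Big(2\cdot\frac{10}9\cdot\frac1{20}+\frac1{400}\Big)\Big(\frac{20}9\Big)^2=\frac{409}{729}<1.$$

So every support carries exactly one stationary point, and only the point $\gamma^*$ with full support satisfies (13). It is therefore the unique minimizer and, by Lemma 2, the limit of all orbits. Its Hessian $\operatorname{diag}(K_{ll}^2)(I-DT)$ is nonsingular. By uniqueness and symmetry, $\gamma_1^*=\gamma_2^*$ and $\gamma_3^*=\gamma_4^*$.

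Now apply Lemma 1, and put $s=100\theta$ and $\mu=s-1$. Since $\rho\le80/9$, we have $s>12$. Let $x$ be the $(1,1)$ entry of $-100B$. Its entries $(1,2)$, $(3,4)$, and $(1,3)$ are $\mu-2$, $\mu+2$, and $\mu$. Let $a$, $b$, and $e$ be the corresponding three entries of its hollow inverse. The entries $(1,1)$, $(3,3)$, $(1,2)$, and $(1,3)$ of the product give, with $z=2\mu e$,

$$(\mu-2)a=(\mu+2)b=1-z,\qquad xa=-z,\qquad (x+\mu-2)e+\mu b=0.$$

Multiplying the last equation by $2\mu(\mu^2-4)a$ yields

$$8z^2-(3\mu^2+4)z+2\mu^2=0. \tag{15}$$

Equation (10) becomes $2a+2b+8e=(s+100)/s^2$, that is,

$$4z=\mu^2-(\mu^2-4)y,\qquad y=\frac{\mu(s+100)}{4s^2}.$$

Substitution in (15) gives $(\mu^2-4)(2y^2-y)=\mu^2$, which simplifies to

$$9s^5-9s^4-9805s^3+29597s^2+9400s-30000=0. \tag{16}$$

Its factorizations into irreducibles modulo $7$ and $11$ are

$$2(s^5+6s^4+s^3+4s^2+3s+1)\quad\text{and}\quad 9(s^2+3s+8)(s^3+7s^2+6s+5).$$

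By Dedekind's theorem, its Galois group contains elements of cycle types $(5)$ and $(2,3)$. The cube of the latter is a transposition, so the group is $S_5$. Since $s=100/(\rho-1)\in\mathbb Q(\gamma^*)$, the vector $\gamma^*$ is not expressible by radicals. For $k>4$, append uncorrelated components with $\varsigma_{ll}=1/2$ and $\omega_l=1$.

For the last assertion, the solutions $(\Sigma,\omega,\gamma)$ of (9) are rationally parametrized by $\gamma$, $u$, and the off-diagonal entries of $K$. They form an irreducible variety, so all branches are conjugate and share one Galois group. The Galois group of a nondegenerate solution at rational data is a quotient of a subgroup of this group, namely of a decomposition group. The example thus shows that the common group is not solvable. ■

The stationary points can still be counted. The *dual maximum likelihood degree* $D_n$ of [11] is the number of invertible complex symmetric $n\times n$ matrices with unit diagonal whose inverse has prescribed generic off-diagonal entries. Table 1 of [11] lists $D_2,\dots,D_7$ as $2,5,14,43,144,522$, with the values for $n>4$ computed numerically.

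*Theorem 3:* For every $k$ and generic $(\Sigma,\omega)$, the equation $F(\gamma)=\gamma$ has exactly $D_{k+1}$ solutions in $\mathbb C^k$ with $\det A\ne0$.

*Proof:* Put $n=k+1$ and $\beta^*=(0,\dots,0,-1)^T$. By block inversion, (9) holds exactly when

$$\begin{pmatrix}A&\omega\\\omega^T&y\end{pmatrix}$$

has an inverse with diagonal $\beta^*$ for some $y$. Necessarily $y=\rho-1$, and the leading block of the inverse is $K-uu^T$.

Accordingly, fix a generic symmetric $Z_0$, set $Z(x)=Z_0+\operatorname{diag}x$, and write $Z_J$ for its principal submatrices. We need two consequences of the algebraic Sard theorem, which says that a generic value of a morphism from a smooth complex variety is regular.

(a) *If $n\in J$ and $X=Z_J^{-1}$ has diagonal $\beta^*_J$, then $X\circ X$ is nonsingular.* Apply Sard's theorem to the map that sends an invertible $X$ with this diagonal to the off-diagonal part of $X^{-1}$. Its source and target have equal dimension. A null vector $v$ of $X\circ X$ would give the hollow matrix $X(\operatorname{diag}v)X$ in the kernel of its differential.

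(b) *For no $J$ and $x_J$ does a nonzero hollow $X$ satisfy $Z_JX=0$.* Apply Sard's theorem to the off-diagonal projection on each manifold of symmetric matrices of fixed rank. Such an $X$ would annihilate, under the trace pairing, every tangent vector $EZ_J+Z_JE^T$ and hence its projection. The differential would not be surjective.

By (a), the system (9) in dimension $j$ has a finite generic number $d_j$ of solutions; put $d_0=1$. Changing $\operatorname{diag}\Sigma$ translates these solutions, so generically they have no zero coordinate. Generic data also have generic reduced data (8). Thus $F$ has $\sum_j\binom kjd_j$ fixed points. The same sum counts the pairs

$$(J,x_J)\quad\text{with}\quad n\in J,\quad \operatorname{diag}Z_J^{-1}=\beta^*_J. \tag{17}$$

By diagonal scaling, $\operatorname{diag}Z(x)^{-1}=\beta$ has $D_n$ solutions for generic $\beta$. We match them with (17) by letting $\beta\to\beta^*$.

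Take a sequence of solutions, with $X=Z(x)^{-1}$. Along a subsequence, $x_J$ converges for some $J$ and $|x_i|\to\infty$ for $i\notin J$. The identity $(\operatorname{diag}x)X=I-Z_0X$ shows that the rows of $X/\max(1,\|X\|)$ outside $J$ tend to zero. If $X$ were unbounded, a limit of $X/\|X\|$ would contradict (b). So a subsequence of $X$ tends to $Z_J^{-1}$ padded with zeros, and $(J,x_J)$ satisfies (17).

Conversely, near a pair (17), use the coordinates $x_J$ and $y_i=1/x_i$ for $i\notin J$. Let $Y$ be diagonal with entries $y_i$ outside $J$ and $1$ on $J$. At $y=0$, the matrix $YZ$ is block triangular with diagonal blocks $I$ and $Z_J$. Hence $Z^{-1}=(YZ)^{-1}Y$ is holomorphic there, and $(Z^{-1})_{ii}=y_i(1+O(\|y\|))$ for $i\notin J$.

The Jacobian of $\operatorname{diag}Z^{-1}$ is thus block triangular with blocks $I$ and $-Z_J^{-1}\circ Z_J^{-1}$, and it is nonsingular by (a). Every $\beta$ near $\beta^*$ therefore has exactly one solution near the pair. If all $\beta_i\ne0$, then all $y_i\neq0$, so $x$ is finite. The two counts agree. ■

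The uniqueness in Theorem 1 also fails for large groups.

*Theorem 4:* For all sufficiently large $k$, there are data with two distinct attracting stationary points that both retain all $k$ basis functions.

*Proof:* We construct a function of three variables with two local minima and then realize it as a limit of functions (6). Let $R$ be the $3\times3$ identity matrix modified by $R_{12}=R_{21}=1/\sqrt2$. Let $v=(4,-2,-20^{1/3})^T$, and let $\Pi$ be the orthogonal projector onto $v^\perp$. For small $\epsilon\ge0$, put

$$H=8\Pi-\epsilon(I-\Pi),\qquad P=\tfrac12(R\circ R+H),\qquad \omega_0=P^{-1}\mathbf 1.$$

The matrix $P$ is positive definite. With $X=\operatorname{diag}x$, define

$$h(x)=\log\det(R^{-1}+X)+\omega_0^T(P^{-1}+X)^{-1}\omega_0.$$

Its expansion is $h(0)+\frac12x^THx+h_3+h_4+O(\|x\|^5)$, where

$$h_3=\tfrac13\operatorname{tr}(RX)^3-\sum_lx_l(Px)_l^2,\qquad h_4=-\tfrac14\operatorname{tr}(RX)^4+(XPx)^TP(XPx).$$

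Let $\varphi_\epsilon(s)$ be the minimum of $h(sv+y)$ over small $y\perp v$. It is analytic in $(s,\epsilon)$.

At $\epsilon=0$ we have $Pv=(3/2,0,v_3/2)^T$. Put $\eta=(6,0,v_3^2/2)^T$ and $\zeta=(7/4,1,v_3^2/4)^T$, and note that $\zeta\perp v$. Substitution gives

$$h_3(v)=0,\qquad\nabla h_3(v)=\zeta-8\Pi\eta,\qquad h_4(v)=-10-\tfrac18v_3^4+4\|\Pi\eta\|^2.$$

Hence $\varphi_0(s)=h(0)+\kappa s^4+O(s^5)$, with

$$\kappa=h_4(v)-\tfrac1{16}\|\nabla h_3(v)\|^2=\tfrac12-\tfrac1{16}\|\zeta\|^2>0,$$

because $\|\zeta\|^2=(65+20^{4/3})/16<8$.

For small $\epsilon>0$, the function $\varphi_\epsilon'(s)/s$ is strictly convex on a fixed small interval around $0$. It is positive at the endpoints and equals $-\epsilon\|v\|^2$ at $0$. Its two simple zeros give two nondegenerate local minimizers $x^\pm$ of $h$, which tend to $0$ with $\epsilon$.

Let $E=\mathbf 1\mathbf 1^T/p$ be of size $p\times p$, and set

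$$\Sigma=R^{-1}\otimes(I-E)+P^{-1}\otimes E-\delta I,\qquad\omega=\omega_0\otimes\mathbf 1.$$

Choose $\delta>0$ and then $\epsilon$ so small that $\Sigma$ is positive definite and $x^\pm+\delta\mathbf 1>0$. For $\gamma=(x+\delta\mathbf 1)\otimes\mathbf 1$,

$$\frac{f(\gamma)}p=h(x)+\frac1p\log\frac{\det(P^{-1}+X)}{\det(R^{-1}+X)}.$$

Both minimizers therefore persist for large $p$. By permutation symmetry, they are critical points of $f$ in all $3p$ variables.

The Hessian (7) preserves $\mathbb R^3\otimes\mathbf 1$, where it is positive definite. On $\mathbb R^3\otimes\mathbf 1^\perp$ it acts as

$$\big(2R-R\circ R+O(\|x\|+1/p)\big)\otimes I.$$

The matrix $2R-R\circ R$ has unit diagonal, and its only nonzero off-diagonal entries equal $\sqrt2-1/2<1$. So the full Hessian is positive definite for small $\epsilon$ and large $p$, and Lemma 2 iii) applies. Appending uncorrelated components as in Theorem 2 covers the remaining $k$. ■

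## III. Implementation Aspects and an Example

### A. Efficient Computation of $\Sigma$ and $\omega$

Let $C=\hat\tau^{-1}I+\sum_{l=1}^L\hat\alpha_l^{-1}\phi_l\phi_l^T$, and store $W=\Phi^TC^{-1}\Phi$ and $g=\Phi^TC^{-1}t$. The Woodbury identity gives $K=W_{GG}$ and $u=g_G$, so

$$\Sigma=W_{GG}^{-1}-\Gamma,\qquad\omega=W_{GG}^{-1}g_G. \tag{18}$$

A pair or triple can thus be tested with a fixed number of arithmetic operations and root extractions. Changing its parameters alters $C$ by a matrix of rank at most three, so $W$ and $g$ are updated in $O(L^2)$ operations.

### B. Relation to Marginal Likelihood Maximization

The following result extends [5, Theorem 2] and the update of [3], [4].

*Theorem 5:* For $k\le3$, the global maximizers of the marginal likelihood over $(\alpha_l)_{l\in G}\in(0,\infty]^k$ are exactly the principal points at which $f$ is smallest.

*Proof:* The function $f$ attains its minimum on $[0,\infty)^k$. Every minimizer is stationary and has a positive semidefinite Hessian on its support. By Theorem 1, it is principal. ■

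### C. Algorithm Summary

One joint update consists of the following steps.

1. Choose a set $G$ of at most three linearly independent basis functions and compute (18).
2. For each $\mathcal A\subseteq G$, form (8) and compute the principal point, if there is one.
3. Keep the point with the smallest $f$ and prune its zero coordinates.
4. Update $W$ and $g$.

By Theorem 5, this gains at least as much marginal likelihood as any sequence of single updates within $G$.

### D. Example

The additional gain can be arbitrarily large. For $0<\epsilon<1$, let

$$\Sigma^{-1}=\begin{pmatrix}1&1-\epsilon\\1-\epsilon&1\end{pmatrix},\qquad\omega=\frac1{2\epsilon}\begin{pmatrix}1\\-1\end{pmatrix}.$$

At $\gamma=0$, each basis function has signal-to-noise ratio $u_l^2/K_{ll}=1/4$. The tests of [4] and [5] reject both, so single updates never leave the empty model. Yet $f(0)\ge1/(2\epsilon)$, whereas $f(\epsilon^{-2}\mathbf 1)\le2\log(2/\epsilon^2)+1/2$. One pair update therefore raises the log marginal likelihood by at least $1/(4\epsilon)-\log(2/\epsilon^2)-1/4$.

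By Lemma 2, the empty model is also attracting for $F$. For small $\epsilon$, the orbit from $\epsilon^{-2}\mathbf 1$ starts below $f(0)$ and cannot converge to it. Thus the dependence on the initial condition allowed in Corollary 1 does occur.

## IV. Conclusion

The stationary points of variational SBL, their stability, and the global maximizer of the marginal likelihood have been obtained in closed form for pairs and triples of basis functions. Three is the largest group size for which formulas in radicals exist. For a group of size $k$, the generic number of complex stationary points is $D_{k+1}$, and for large $k$ several attracting points can share one support. The smallest $k$ at which this happens has not been determined, and the practical benefit of joint updates remains to be tested on data.
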